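# The Price of Feasibility in Federated Learning with Convex Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with constraints, a model must be nearly stationary and must also meet constraints that only individual clients can evaluate. He, Peng and Sun measure these requirements by a stationarity tolerance $\epsilon_1$ and a feasibility and complementarity tolerance $\epsilon_2$, and attain both in $\widetilde{\mathcal O}(\max\{\epsilon_1^{-2},\epsilon_2^{-2}\})$ communication rounds. We determine how far the dependence on $\epsilon_2$ can be improved under Slater's condition. The answer is $\log_2\log_2(1/\epsilon_2)$, including the leading constant. We give a dimension-free algorithm with $\mathcal O(\epsilon_1^{-1/2})+\log_2\log_2(1/\epsilon_2)$ rounds, and a lower bound for arbitrary randomized protocols that matches its second term. For fixed $\epsilon_1$, fixed dimension $d\ge2$ and at least $d$ clients, we show that $T$ rounds require messages of $\widetilde\Theta(\epsilon_2^{-(d-1)/(2^{T+1}-2)})$ bits. In fixed dimension we also determine the optimal number of rounds jointly in both tolerances. Without Slater's condition, the number of rounds charged to $\epsilon_2$ is exponentially larger.

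**Keywords:** Federated learning, constrained optimization, communication complexity, lower bounds, prox-linear method

**Mathematics Subject Classification:** 68Q11, 68W15, 90C25, 90C60

## 1 Introduction

Federated learning trains a shared model on data that stay with the clients, and communication is one of its main costs. Clients may also impose constraints. In Neyman–Pearson classification, for example, each hospital may cap its own loss on a priority class. The server must then locate the boundary of a feasible set that it cannot see.

### 1.1 Two tolerances and a communication budget

He, Peng and Sun [9] study the convex problem

$$\min_{w\in\mathbb R^d}\ \sum_{i=1}^n f_i(w)+h(w)\quad\text{s.t.}\quad c_i(w)\le0,\quad 0\le i\le n. \tag{1}$$

Client $i$ holds $f_i$ and $c_i:\mathbb R^d\to\mathbb R^{m_i}$, and the server holds $h$ and $c_0$. Under strong duality and locally Lipschitz gradients, their proximal augmented Lagrangian method finds an $(\epsilon_1,\epsilon_2)$-optimal solution in $\widetilde{\mathcal O}(\max\{\epsilon_1^{-2},\epsilon_2^{-2}\})$ rounds. They leave open what can be done under a fixed, stringent budget of rounds and communication.

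Their bound treats the two tolerances alike, although a user may accept rough stationarity while needing the constraints to be resolved accurately. We ask what each tolerance must cost.

### 1.2 Our contributions

- **Lower bounds.** Every $T$-round protocol needs messages of $\Omega(T^{-2}\epsilon_2^{-(k-1)/(2^{T+1}-2)})$ bits, for fixed $k=\min\{n,d\}\ge2$. This holds with $\epsilon_1=1/4$, one smooth constraint per client, Slater's condition and unlimited local computation (Theorem 3). Stationarity is exponentially more expensive in rounds, and so is feasibility without Slater's condition (Theorem 4).
- **A dimension-free algorithm.** Under Slater's condition, $\mathcal O(\epsilon_1^{-1/2})+\log_2\log_2(1/\epsilon_2)$ rounds suffice (Theorem 7). No strong convexity, second-order condition, strict complementarity or linear independence is assumed. The second term is optimal up to a factor $1+o(1)$.
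- **Tight bounds under a budget.** In fixed dimension with $n\ge d$, the exponent in the lower bound is attained for every $T$ (Theorem 8). For all fixed $n,d\ge2$, we determine the optimal number of rounds in terms of $\epsilon_1$, $\epsilon_2$ and the message length (Theorem 9).

### 1.3 Related work

**Complexity of constrained convex optimization.** Lu and Mei [11] find an $\epsilon$-KKT point in $\widetilde{\mathcal O}(\epsilon^{-1})$ first-order operations under locally Lipschitz gradients. Xu [19] obtains $\widetilde{\mathcal O}(\epsilon^{-1/2})$ for a bounded number of constraints. With full Jacobians, Zhang and Lan [21] obtain the optimal $\mathcal O(\epsilon^{-1/2})$ for objective gap and constraint violation. To our knowledge, no earlier global bound for this class is doubly logarithmic in the complementarity tolerance. Our $\epsilon_1^{-1/2}$ term uses known tools: the accumulative regularization of Lan, Ouyang and Zhang [10], and accelerated methods for max-type functions [3, 13].

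**Fast local convergence.** Newton-type methods converge quadratically for regular inequality systems [14] and at weak sharp minima [5]. Stabilized sequential quadratic programming converges superlinearly under a second-order condition [18]. Our method need not converge quickly to an optimizer. It converges quickly to a nearly stationary point with exact complementarity. Such points exist by Ekeland's principle [8], which Drusvyatskiy and Lewis [7] connected to short prox-linear steps.

**Communication lower bounds.** The bit complexity of convex optimization goes back to Tsitsiklis and Luo [17]. Multi-round lower bounds often assume that algorithms obey span restrictions [1, 20]. The closest result to ours is by Assadi, Karpov and Zhang [2], building on Chan and Chen [6]: planar linear programs with $N$ constraints need $\Omega(N^{1/(2T)})$ communication in $T$ rounds. Like them, we hide a recursive problem in an intersection of boundaries, and we use round elimination [12, 15]. Smoothness makes our scales shrink quadratically, as in the theory of maximal order of iterations [16]. For $T=1$, our exponent $(d-1)/2$ is the metric entropy exponent of convex bodies [4].

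## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(z,r)$ for a closed ball, and $\iota_X$ for the convex indicator of $X$. Logarithms are to base 2. Let $f=\sum_i f_i$ and $F=f+h$, and list all scalar constraints as $g_1,\dots,g_m$. Every $f_i$ and $g_j$ is convex and continuously differentiable. The function $h$ is closed and convex, and the starting point is $0\in\operatorname{dom}h$. Throughout, $\epsilon_1,\epsilon_2\in(0,1/4]$.

**Definition 1** ([9]). A pair $(w,\mu)\in\operatorname{dom}h\times\mathbb R^m_+$ is *$(\epsilon_1,\epsilon_2)$-optimal* if

$$\operatorname{dist}_\infty\Big(0,\nabla f(w)+\partial h(w)+\sum_j\mu_j\nabla g_j(w)\Big)\le\epsilon_1,$$

$g_j(w)\le\epsilon_2$ for all $j$, and $g_j(w)\ge-\epsilon_2$ whenever $\mu_j>0$.

Our upper bounds hold even with the Euclidean distance in the first condition.

**Assumption 1.** Constants $R\ge1$ and $\gamma,\Delta,L_f,L_c>0$ are known such that:

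- (a) problem (1) has a solution $w^*$ with $\|w^*\|\le R$;
- (b) on $X=\mathbb B(0,2R)$, $\nabla f$ is $L_f$-Lipschitz and each $\nabla g_j$ is $L_c$-Lipschitz;
- (c) some $\bar w\in\mathbb B(0,R)$ satisfies $\max_j g_j(\bar w)\le-\gamma$ and $F(\bar w)\le F(w^*)+\Delta$.

The point $\bar w$ is not given. Such constants exist for every instance that satisfies the assumptions of [9] and Slater's condition.

**The problem class.** Fix $n,d\ge2$ and $K\ge2d$, and let $Q=[-2K,2K]^d$. The class $\mathcal S$ consists of the instances that satisfy Assumption 1(a),(c) with $R=\Delta=1/\gamma=K$ and the following bounds. The numbers $m_i$ are public and at most $K$. Each $f_i$ and $g_j$ has a $K$-Lipschitz gradient on $Q$, and its absolute value and gradient norm at $0$ are at most $K$.

**Protocols.** A *$(T,B)$-protocol*, with $T,B\ge1$, has $T$ rounds. In each, the server broadcasts a message and every client replies with $B$ bits. Computation, memory and shared randomness are free. Broadcasts are unrestricted in the lower bounds and have at most $B$ bits in our protocols. A protocol *solves* a class if, on every instance, the server outputs an $(\epsilon_1,\epsilon_2)$-optimal pair with probability at least $2/3$.

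**An exact penalty.** Define

$$\Lambda=\max\Big\{1,\frac{\Delta+3R+2}{\gamma}\Big\},\qquad \phi_0=f,\qquad\phi_j=f+\Lambda g_j,\qquad \Phi=h+\max_{0\le j\le m}\phi_j .$$

Let $p=(p_0,\dots,p_m)$ be a probability vector. We call $(w,p)$ an *$(a,b)$-certificate* if

$$\operatorname{dist}\Big(0,\sum_jp_j\nabla\phi_j(w)+\partial h(w)\Big)\le a,\qquad \phi_j(w)\ge\max_l\phi_l(w)-b\ \text{ whenever }p_j>0 .$$

By convexity, a certificate satisfies, for all $u$,

$$\Phi(u)\ge h(u)+\sum_jp_j\big[\phi_j(w)+\langle\nabla\phi_j(w),u-w\rangle\big]\ge\Phi(w)-b-a\|u-w\|. \tag{2}$$

The following lemma is proved in Appendix B.1.

**Lemma 2 (certificates give solutions).** *Under Assumption 1, $w^*$ minimizes $\Phi$. If $(w,p)$ is an $(a,b)$-certificate with $a,b\le1$ and $w\in X$, then $p_0>0$ and $(w,\Lambda(p_1,\dots,p_m))$ is $(a,b)$-optimal.*

## 3 Lower bounds for arbitrary FL protocols

The hard instances in this section have $h=0$, globally Lipschitz gradients and strong duality, so they satisfy all the assumptions of [9]. Here $\nu>0$ is an absolute constant. The proofs are in Appendix A.

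**Theorem 3 (cost of the second tolerance).** *Let $2\le k\le\min\{n,d\}$. Every $(T,B)$-protocol that solves $\mathcal S$ satisfies*

$$B\ \ge\ \frac1{2kT^2}\Big\lfloor \nu k^{-2}\,\epsilon_2^{-1/(2^{T+1}-2)}\Big\rfloor^{k-1}.$$

**Theorem 4 (cost of stationarity and of losing Slater's condition).**

*(a) Every $(T,B)$-protocol that solves $\mathcal S$ satisfies $B\ge\lfloor\nu\epsilon_1^{-1/T}\rfloor/(4T^2)$.*

*(b) Let $d\ge3$, and in the definition of $\mathcal S$ replace Assumption 1(c) by the existence of a Lagrange multiplier of norm at most $K$. Every $(T,B)$-protocol that solves this class satisfies $B\ge\lfloor\nu\epsilon_2^{-1/(2T)}\rfloor/(4T^2)$.*

**Corollary 5 (number of rounds).**

*(a) If $B\ge\log(1/\epsilon_2)$, every $(T,B)$-protocol that solves $\mathcal S$ has*

$$T\ge\log\Big(1+\frac{\log(1/\epsilon_2)}{\log B}\Big)-\mathcal O(1).$$

*(b) Suppose instead that clients return exact real values and gradients at one broadcast point per round. Then solving $\mathcal S$ takes at least $(1-o(1))\log\log(1/\epsilon_2)$ rounds as $\epsilon_2\to0$.*

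**Remark.** (a) In the same range of $B$, Theorem 4(b) gives $T=\Omega(\log(1/\epsilon_2)/\log B)$. Slater's condition therefore cannot be dropped from our upper bounds.

(b) Theorem 3 uses both feasibility and complementarity. It also holds, with a different $\nu$, if complementarity is written as $|\mu_jg_j(w)|\le\epsilon_2$, because the relevant multipliers in the proof are at least $1/8$.

## 4 A prox-linear based FL algorithm

### 4.1 Algorithm description

Let $L=\max\{1,L_f+\Lambda L_c\}$. After one round of queries at $y\in X$, the server knows the model

$$\Phi_y(u)=h(u)+\iota_X(u)+\max_j\{\phi_j(y)+\langle\nabla\phi_j(y),u-y\rangle\}.$$

It satisfies

$$\Phi_y(u)\le\Phi(u)\le\Phi_y(u)+\tfrac L2\|u-y\|^2,\qquad u\in X. \tag{3}$$

The *prox-linear step* from $w$ with weight $\lambda$ returns

$$w^+=\arg\min_u\{\Phi_w(u)+\tfrac\lambda2\|u-w\|^2\}$$

and a probability vector $p^+$, supported on the linearizations that are maximal at $w^+$, such that

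$$0\in\sum_jp_j^+\nabla\phi_j(w)+\partial(h+\iota_X)(w^+)+\lambda(w^+-w). \tag{4}$$

**Algorithm 1.**

*Phase I (stationarity).* Set $x_0=0$ and $\sigma_k=4^k\epsilon_1/(300R)$. Let $S$ be the least index with $\sigma_S\ge L$. For $k=0,\dots,S$:

1. Set $P_k(u)=\sum_{l\le k}\frac{\sigma_l}2\|u-x_l\|^2$, $N_k=\lceil16\sqrt{L/\sigma_k}\rceil$ and $x=v=x_k$.
2. For $j=0,\dots,N_k-1$, set $\alpha=2/(j+2)$, query the clients at $y=(1-\alpha)x+\alpha v$, and update
$$v\leftarrow\arg\min_u\{\Phi_y(u)+P_k(u)+\tfrac{\alpha L}2\|u-v\|^2\},\qquad x\leftarrow(1-\alpha)x+\alpha v .$$
3. Set $x_{k+1}=x$.

*Phase II (feasibility and complementarity).* Set $w^{-1}=x_{S+1}$, $J=\lceil\log\log(1/\epsilon_2)\rceil$, $\lambda_0=L$, and $\lambda_t=2^{2^t+t+4}L$ for $t\ge1$. For $t=0,\dots,J$, query the clients at $w^{t-1}$ and let $(w^t,p^t)$ be the prox-linear step with weight $\lambda_t$.

*Output* $w^J$ and $\mu=\Lambda(p^J_1,\dots,p^J_m)$.

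### 4.2 Complexity analysis

Phase II rests on the next lemma. Both results of this subsection are proved in Appendix B.

**Lemma 6 (one prox-linear step).** *Let $(w^+,p^+)$ be the step from $w\in X\cap\operatorname{dom}h$ with weight $\lambda$, and let $s=\|w^+-w\|$.*

*(a) If $w^+\in\operatorname{int}X$, then $(w^+,p^+)$ is a $((\lambda+L)s,\,Ls^2/2)$-certificate.*

*(b) If $(w,p)$ is an $(a,b)$-certificate with $a>0$, then $s\le a/\lambda+b/a$.*

Taking $\lambda$ somewhat below $a^2/b$ thus increases $a$ only slightly and roughly squares $Lb/a^2$.

**Theorem 7 (complexity of Algorithm 1).** *Under Assumption 1, Algorithm 1 outputs an $(\epsilon_1,\epsilon_2)$-optimal pair after at most*

$$624\sqrt{LR/\epsilon_1}+\lceil\log\log(1/\epsilon_2)\rceil+1$$

*rounds.*

### 4.3 Communication overheads

In each round, client $i$ receives one point and returns the values and gradients of its functions, which is $(m_i+1)(d+1)$ numbers. This is $m_i+1$ times the message size in [9], and $m_i=1$ in their Neyman–Pearson problem. Unlike their method, Algorithm 1 uses the constants of Assumption 1, and its server solves strongly convex subproblems exactly. These solves need no communication.

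## 5 FL under a fixed communication budget

We now count bits. Constants in this section may depend on $n$, $d$ and $K$. The protocols are deterministic, and we make no claim about their computational cost. The proofs are in Appendix C.

**Theorem 8 (optimal message length for each number of rounds).** *Let $n\ge d$ and fix $\epsilon_1$. Let $B^*$ be the least $B$ for which a $(T,B)$-protocol solves $\mathcal S$. There is a constant $C$, independent of $T$ and $\epsilon_2$, such that*

$$\frac1{CT^2}\,\epsilon_2^{-\frac{d-1}{2^{T+1}-2}}\ \le\ B^*\ \le\ C\,\epsilon_2^{-\frac{d-1}{2^{T+1}-2}}\log\frac1{\epsilon_2}.$$

For two clients in the plane, one, two and three rounds therefore cost $\widetilde\Theta(\epsilon_2^{-1/2})$, $\widetilde\Theta(\epsilon_2^{-1/6})$ and $\widetilde\Theta(\epsilon_2^{-1/14})$ bits.

**Theorem 9 (optimal number of rounds).** *There is a constant $C$ such that, for $B\ge C\log^2(1/(\epsilon_1\epsilon_2))$, the least $T$ for which a $(T,B)$-protocol solves $\mathcal S$ is*

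$$T^*=\Theta\left(1+\frac{\log(1/\epsilon_1)}{\log B}+\log\Big(1+\frac{\log(1/\epsilon_2)}{\log B}\Big)\right).$$

*For fixed $\epsilon_1$, $T^*$ equals the last term up to an additive constant.*

## 6 Concluding remarks

Under Slater's condition, the $\epsilon_2^{-2}$ term of [9] can be replaced by an additive $\log\log(1/\epsilon_2)$, and this is optimal for exact gradient replies and for messages of polylogarithmic length. We have not determined the exact exponent in Theorem 8 when $n<d$, or its analogue without Slater's condition. We also do not claim that the dimension-free term $\epsilon_1^{-1/2}$ is optimal for the Chebyshev distance in Definition 1.

# Appendix

## A Proofs of the results in Section 3

### A.1 A pointer problem

Fix $k\ge2$ and $M\ge1$, and write $[M]=\{0,\dots,M-1\}$. For a vector $a$, let $a_{-i}$ omit coordinate $i$. We define a problem for $k$ clients recursively.

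- At depth $0$, each client holds a bit. The answer is the vector of these bits.
- At depth $T$, client $i$ holds a symbol $a_i\in[M]$ and, for each $u\in[M]^{k-1}$, an input $Y_i^u$ of depth $T-1$. The answer is that of $(Y_1^{a_{-1}},\dots,Y_k^{a_{-k}})$.

All symbols and bits are independent and uniform. The server has no input.

**Lemma 10.** *A $(T,B)$-protocol that finds the depth-$T$ answer with probability at least $2/3$ has $B\ge M^{k-1}/(2kT^2)$.*

*Proof.* Let $N=M^{k-1}$, and let $\beta_T$ be the best success probability with $T$ rounds at depth $T$. Then $\beta_0=2^{-k}\le1/4$.

Take an optimal protocol, which we may assume deterministic, and let $\pi_i$ be client $i$'s first message. Put $Y_i=Y_i^{a_{-i}}$, $Y=(Y_i)_i$ and $Z=(a,\pi)$. The tuple $Y$ is a uniform input of depth $T-1$, independent of $a$. Given $a$, the pairs $(Y_i,\pi_i)$ are independent. Also, $a_{-i}$ is uniform and independent of client $i$'s input. The mutual information therefore satisfies

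$$I(Y;Z)=\sum_iI(Y_i;\pi_i\mid a)=\sum_i\frac1N\sum_uI(Y_i^u;\pi_i\mid a_i)\le\frac{kB}N,$$

where the inequality uses the independence of the $Y_i^u$. By Pinsker's inequality, the law of $(Y,Z)$ is within total variation $\tau=\sqrt{kB\ln2/(2N)}$ of the product of its marginals.

Conditioning on a value of $(Y,Z)$ imposes a separate condition on each client's input. The inputs thus remain independent, and the conditional law of input $i$ depends only on $(Y_i,Z)$.

Given an input $Y$ of depth $T-1$, sample $Z$ publicly from its marginal. Let each client sample a full input from this conditional law, or arbitrarily if the law is undefined. Then run rounds $2,\dots,T$. If $(Y,Z)$ had its original joint law, this would succeed with probability $\beta_T$. Hence $\beta_{T-1}\ge\beta_T-\tau$.

It follows that $2/3\le1/4+T\tau$. The claim follows because $2(5/12)^2/\ln2>1/2$. ∎

We use the following tree notation. Put $M_t=M$ for $t<T$ and $M_T=2$. A *node* of level $|v|=t\le T+1$ is a sequence $v=(a^0,\dots,a^{t-1})$ with $a^s\in[M_s]^k$.

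Client $i$'s input assigns a symbol $x_i(v)$ to each node of level at most $T$. At the root it is the input's first symbol (or its bit, at depth $0$). At $v=(a,v')$ it is the symbol that $Y_i^{a_{-i}}$ assigns to $v'$. The *true path* starts at the root $v_0$ and continues by $v_{t+1}=(v_t,x(v_t))$. Its leaf $v_{T+1}$ determines the answer.

### A.2 Nested balls

Fix a smooth radial function $\chi:\mathbb R^k\to[0,1]$ that equals $1$ on $\mathbb B(0,1)$ and $0$ outside $\mathbb B(0,2)$. Its gradient and Hessian can be bounded in norm by an absolute constant $\kappa\ge1$. Set $\theta=1/(50\kappa k)$.

Let $\Gamma$ be a bijection of $\mathbb R^k$ with $\Gamma(0)=0$ and

$$\tfrac34\|w-w'\|\le\|\Gamma(w)-\Gamma(w')\|\le\tfrac54\|w-w'\|.$$

Take scales with $\delta_0=1$, $0<H_t\le\theta\delta_t/M_t$ and $\delta_{t+1}=H_t/6$. For $v=(a^0,\dots,a^{t-1})$, define

$$z_v=\Gamma^{-1}\Big(\sum_{s<t}H_sa^s\Big),\qquad \mathbb B_v=\mathbb B(z_v,2\delta_t),\qquad\chi_v(w)=\chi\big((w-z_v)/\delta_t\big).$$

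The centers of distinct children of $v$ are at least $\frac45H_t>4\delta_{t+1}$ apart, so their balls are disjoint. These balls lie in the interior of $\mathbb B(z_v,\delta_t)$, because

$$\tfrac43\sqrt k\,M_tH_t+2\delta_{t+1}\le(\tfrac43\sqrt k+\tfrac13)\theta\delta_t<\delta_t .$$

Write $z^*=z_{v_{T+1}}$, so $\|z^*\|\le1$. The nesting has three consequences.

- **(N1)** The annuli $\delta_{|v|}<\|w-z_v\|<2\delta_{|v|}$ are pairwise disjoint.
- **(N2)** Near $z^*$, $\chi_v=1$ for nodes on the true path and $\chi_v=0$ for all others.
- **(N3)** Balls of the same level are disjoint. In particular, any point within $2\delta_{T+1}$ of $z^*$ determines the answer.

In the instances below, $h=0$. Unused coordinates are ignored, unused objectives are $0$, and unused constraints are the constant $-1$.

### A.3 Proof of Theorem 3

Let $q(w)=(\sqrt{1+\|w\|^2}-1)/(4k)$ and $\Gamma(w)=w+q(w)\mathbf 1$. The map $q\mathbf 1$ is $\frac14$-Lipschitz, so $\Gamma$ has the required properties. Take $H_t=\theta\delta_t^2/M_t$. Then

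$$\delta_T=\big(\theta/(6M)\big)^{2^T-1},\qquad\delta_{T+1}=\theta\delta_T^2/12 .$$

From its own input, client $i\le k$ builds

$$f_i(w)=-w_i,\qquad c_i(w)=w_i+q(w)-\psi_i(w),\qquad\psi_i=\sum_{|v|\le T}H_{|v|}\,x_i(v)\,\chi_v .$$

*Convexity and smoothness.* By (N1), $\|\nabla\psi_i\|$ and $\|\nabla^2\psi_i\|$ are at most $\kappa\theta=1/(50k)$. The function $\psi_i$ is supported in $\mathbb B(0,2)$, where $\nabla^2q\succeq5^{-3/2}I/(4k)\succeq I/(45k)$. Hence $c_i$ is convex and has a $1$-Lipschitz gradient. Moreover,

$$\|\nabla c_i(w)-e_i\|\le1/(3k)\quad\text{for all }w. \tag{5}$$

*Membership in $\mathcal S$.* Write $c=(c_1,\dots,c_k)$. By (N2), $c(z^*)=0$. By (5), the system $\sum_i\mu_i\nabla c_i(z^*)=\mathbf 1$ is strictly diagonally dominant, and its solution lies in $[1/2,3/2]^k$. So $z^*$ is optimal.

Since $0\le\psi_i\le1$, the point $\bar w=-\mathbf 1$ has $c_i(\bar w)\le-3/4$. It also has $\|\bar w\|=\sqrt k$ and $F(\bar w)-F(z^*)\le2k$. Values and gradients at the origin are bounded by $2$. Thus the instance belongs to $\mathcal S$.

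*Decoding.* Let $(w,\mu)$ be $(\epsilon_1,\epsilon_2)$-optimal, and let $\bar\mu=\max_{1\le i\le k}\mu_i$. Stationarity and (5) give $|\mu_i-1|\le1/4+\bar\mu/3$. Hence $\bar\mu\le15/8$ and $\mu_i\ge1/8$ for $1\le i\le k$. Definition 1 now forces $|c_i(w)|\le\epsilon_2$ for these $i$.

By (5), $\|c(w)-c(z^*)\|\ge\frac23\|w-z^*\|$, so $\|w-z^*\|\le\frac32\sqrt k\,\epsilon_2$. By (N3), the server learns the answer whenever

$$\epsilon_2\le\frac{\theta}{9\sqrt k}\Big(\frac\theta{6M}\Big)^{E},\qquad E=2^{T+1}-2. \tag{6}$$

Choose $M=\lfloor\nu k^{-2}\epsilon_2^{-1/E}\rfloor$. There is nothing to prove if $M=0$. Otherwise (6) follows from $(k/(300\kappa\nu))^E\ge450\kappa k^{3/2}$, which holds for a small absolute $\nu$ because $E\ge2$. Lemma 10 completes the proof. ∎

### A.4 Proof of Theorem 4

Take $k=2$, $\Gamma$ the identity and $H_t=\theta\delta_t/M_t$. Then $\delta_{T+1}=\frac\theta{12}(\theta/(6M))^T$. For $y\in\mathbb R^2$, client $i$ builds

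$$u_i(y)=\tfrac12\|y\|^2+\sum_{|v|\le T}\Big[H_{|v|}^2x_i(v)^2-2H_{|v|}x_i(v)(y-z_v)_i\Big]\chi_v(y).$$

For $|v|=t$, the bracket is affine, with gradient norm at most $2\theta\delta_t$ and absolute value at most $5\theta\delta_t^2$ on $\mathbb B_v$. The Hessian of the corresponding summand is therefore at most $9\kappa\theta<1/2$ in norm, and it vanishes off the annulus of $v$. By (N1), $\frac12I\preceq\nabla^2u_i\preceq\frac32I$. Summing the same bounds over levels shows that $|u_i(0)|$, $\|\nabla u_i(0)\|$ and $|u_i(z^*)|$ are at most $1$.

By (N2), near $z^*$ the sum $u=u_1+u_2$ telescopes:

$$u(y)=\|y\|^2+\sum_{t=0}^T\big(\|y-z_{v_{t+1}}\|^2-\|y-z_{v_t}\|^2\big)=\|y-z^*\|^2 .$$

Since $u$ is $1$-strongly convex, $\|\nabla u(y)\|\ge\|y-z^*\|$ and $u(y)\ge\frac12\|y-z^*\|^2$ for all $y$.

For (a), take $f_i=u_i$ with trivial constraints. This instance is in $\mathcal S$, and a valid output has $\|y-z^*\|\le\sqrt2\,\epsilon_1$.

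For (b), use variables $(y,s)\in\mathbb R^3$, with $f=0$, $c_1=u_1(y)-s$ and $c_2=u_2(y)+s$. The point $(z^*,u_1(z^*))$ is feasible, and $0$ is a Lagrange multiplier. A valid output has $u(y)\le2\epsilon_2$, so $\|y-z^*\|\le2\sqrt{\epsilon_2}$.

Let $\epsilon=\epsilon_1$ in (a) and $\epsilon=\sqrt{\epsilon_2}$ in (b). If $M=\lfloor\theta^2\epsilon^{-1/T}/72\rfloor\ge1$, then $\epsilon\le\delta_{T+1}$. Now apply (N3) and Lemma 10. ∎

### A.5 Proof of Corollary 5

(a) The claim is immediate if $T>B$. Otherwise Theorem 3 with $k=2$ gives $\frac\nu4\epsilon_2^{-1/E}\le4T^2B+1\le5B^3$. Hence $\log(1/\epsilon_2)=\mathcal O(2^T\log B)$.

(b) Use the instances of Appendix A.3 with $k=2$. By (N3), a query point lies in at most one ball per level. A client's exact reply is determined by its symbols at those nodes, so it can be encoded in $B=(T+1)\lceil\log M\rceil$ bits.

Take $M=CT^4$ with $C$ a large absolute integer. Then $B<M/(4T^2)$, so by Lemma 10 condition (6) must fail. This gives $\log(1/\epsilon_2)=\mathcal O(2^T\log(2T))$, which implies the claim. ∎

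## B Proofs of Lemma 2 and the results in Section 4

### B.1 Proof of Lemma 2

Write $F^*=F(w^*)$. Slater's condition gives $\mu^*\ge0$ with $F+\sum_j\mu_j^*g_j\ge F^*$ everywhere. Evaluating at $\bar w$ gives $\|\mu^*\|_1\le\Delta/\gamma\le\Lambda$. Hence $\Phi\ge F+\sum_j\mu_j^*g_j\ge F^*=\Phi(w^*)$.

If $p_0=0$, then (2) at $u=\bar w$ and convexity give

$$F^*-1-3R\le h(\bar w)+\sum_jp_j\phi_j(\bar w)\le F^*+\Delta-\Lambda\gamma\le F^*-2-3R,$$

a contradiction. So $p_0>0$. The inequality $\phi_0(w)\ge\phi_j(w)-b$ now gives $g_j(w)\le b/\Lambda\le b$ for every $j$. If $p_j>0$, then $\phi_j(w)\ge\phi_0(w)-b$ gives $g_j(w)\ge-b$. Finally, $\sum_jp_j\nabla\phi_j=\nabla f+\sum_{j\ge1}\Lambda p_j\nabla g_j$, which gives stationarity. ∎

### B.2 Proof of Lemma 6

(a) At an interior point, $\partial(h+\iota_X)=\partial h$. The stationarity bound follows from (4) and $\|\nabla\phi_j(w^+)-\nabla\phi_j(w)\|\le Ls$. Let $\ell_j$ be the linearization of $\phi_j$ at $w$. If $p_j^+>0$, then

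$$\phi_j(w^+)\ge\ell_j(w^+)=\max_l\ell_l(w^+)\ge\max_l\phi_l(w^+)-Ls^2/2 .$$

(b) Strong convexity of the subproblem gives $\Phi_w(w^+)+\lambda s^2\le\Phi_w(w)=\Phi(w)$. The second inequality in (2) gives $\Phi_w(w^+)\ge\Phi(w)-b-as$. Thus $\lambda s^2\le as+b$. Either $s\le a/\lambda$, or $s\le a/\lambda+b/(\lambda s)\le a/\lambda+b/a$. ∎

### B.3 Proof of Theorem 7

**Phase I.** Let $\Psi_k=\Phi+\iota_X+P_k$, with minimizer $z_k$. Put $\Psi_{-1}=\Phi+\iota_X$, $z_{-1}=w^*$ and $r_k=8^{-k}R$.

Consider an inner step $(x,v)\mapsto(x^+,v^+)$, and note that $x^+-y=\alpha(v^+-v)$. Using (3), convexity of $\Phi_y+P_k$, and strong convexity of the subproblem, we obtain

$$\begin{aligned}\Psi_k(x^+)&\le(1-\alpha)\Psi_k(x)+\alpha\Big[(\Phi_y+P_k)(v^+)+\tfrac{\alpha L}2\|v^+-v\|^2\Big]\\&\le(1-\alpha)\Psi_k(x)+\alpha\Psi_k(z_k)+\tfrac{\alpha^2L}2\big(\|z_k-v\|^2-\|z_k-v^+\|^2\big).\end{aligned}$$

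Subtract $\Psi_k(z_k)$, divide by $\alpha^2$ and telescope, using $j(j+2)\le(j+1)^2$. This gives $\Psi_k(x_{k+1})-\Psi_k(z_k)\le2L\|x_k-z_k\|^2/N_k^2$. Since $\Psi_k$ is $\sigma_k$-strongly convex,

$$\|x_{k+1}-z_k\|\le\|x_k-z_k\|/8 .$$

The point $z_k$ is the image of $x_k$ under the proximal map of $\Psi_{k-1}/\sigma_k$, which fixes $z_{k-1}$. Firm nonexpansiveness yields

$$\|x_k-z_k\|^2+\|z_k-z_{k-1}\|^2\le\|x_k-z_{k-1}\|^2 .$$

By induction, all three distances are at most $r_k$. Consequently $\|z_S-x_k\|\le\frac87r_k$ for $k\le S$, and $\|x_{S+1}\|\le\frac87R$. Also,

$$r:=\|x_{S+1}-z_S\|\le4^{-S}R\le\frac{\epsilon_1}{300L},\qquad a:=\|\nabla P_S(z_S)\|\le\frac87\sum_k\sigma_kr_k\le\frac{16}7\sigma_0R\le\frac{\epsilon_1}{128}.$$

Since $\sigma_k<4L$, we have $N_k\le18\sqrt{L/\sigma_k}$. Phase I therefore takes at most $36\sqrt{300LR/\epsilon_1}\le624\sqrt{LR/\epsilon_1}$ rounds.

**The first step of Phase II.** Let $e=\|w^0-z_S\|$. The vector $-\nabla P_S(z_S)$ is a subgradient of $\Phi+\iota_X$ at $z_S$. Together with (3) and strong convexity of the subproblem, this gives

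$$\Phi(z_S)-ae\le\Phi(w^0)\le\Phi(z_S)+\tfrac L2(r^2-e^2).$$

Hence $e\le r+2a/L$, and $\|w^0-w^{-1}\|\le2r+2a/L\le\epsilon_1/(32L)$.

**The remaining steps.** Put

$$s_t=\|w^t-w^{t-1}\|,\qquad\rho_t=2^{-2^t-t-4},\qquad a_t=(1-2^{-t-1})\epsilon_1,\qquad b_t=\frac{\epsilon_1^2\rho_t^2}{2L}.$$

We claim that $s_t\le\epsilon_1\rho_t/L$ and that $(w^t,p^t)$ is an $(a_t,b_t)$-certificate. The step bounds up to index $t$ imply $\|w^t\|\le\frac87R+\frac1{16}<2R$, so Lemma 6(a) applies once they are established. In particular, the claim holds for $t=0$, since $\rho_0=1/32$.

Assume the claim for $t$. We have $\lambda_{t+1}=L/\rho_{t+1}$, $a_t\ge\epsilon_1/2$ and $\rho_t^2/\rho_{t+1}=2^{-t-3}$. Lemma 6(b) gives

$$\lambda_{t+1}s_{t+1}\le a_t+\lambda_{t+1}b_t/a_t\le a_t+2^{-t-3}\epsilon_1\le\epsilon_1 .$$

So $s_{t+1}\le\epsilon_1\rho_{t+1}/L$, and $Ls_{t+1}\le2^{-t-3}\epsilon_1$. Therefore $(\lambda_{t+1}+L)s_{t+1}\le a_{t+1}$, and Lemma 6(a) proves the claim for $t+1$.

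Finally, $a_J\le\epsilon_1$ and $b_J\le2^{-2^J}\le\epsilon_2$. Lemma 2 completes the proof. ∎

## C Proofs of the results in Section 5

The lower bound in Theorem 8 is Theorem 3 with $k=d$; when the floor vanishes, use $B\ge1$. The lower bounds in Theorem 9 follow from Corollary 5(a) and from Theorem 4(a), by the argument of Appendix A.5(a).

It remains to construct the protocols. Constants depend only on $n,d,K$ unless stated otherwise. All instances in $\mathcal S$ share the same $\Lambda$. We call an instance *consistent* if it belongs to $\mathcal S$, has the server's $h$ and $c_0$, and would have produced the messages seen so far.

### C.1 Two lemmas

**Lemma 11 (Ekeland step).** *Let $w\in\operatorname{dom}h$, and suppose that $\Phi(u)\ge\Phi(w)-b-a\|u-w\|$ for all $u$. For every $\eta>0$, there is an $(a+\eta,0)$-certificate $(w',p')$ with $\|w'-w\|\le b/\eta$.*

*Proof.* Let $w'$ minimize the closed coercive function $\Phi(u)+(a+\eta)\|u-w\|$. Comparison with $u=w$ gives $\eta\|w'-w\|\le b$. By optimality, $\partial\Phi(w')$ contains a vector of norm at most $a+\eta$. The subdifferential formula for a maximum supplies $p'$. ∎

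Let $M\ge4$ and $\delta\le1$. Let $D\subseteq Q$ be a box with sides at most $M\delta$, divided into $M^d$ equal closed cells. The *sketch* of an instance on $(D,\delta)$ contains:

- for each client constraint $g_j$ and each cell, whether $g_j$ is negative throughout the cell, is positive throughout it, or has a zero in it (a *mixed* cell);
- the value and gradient of $g_j$ at the center of each of its mixed cells;
- each $\nabla f_i$ at the centers of a coarser division of $D$ into $\lceil\sqrt M\rceil^d$ equal cells.

All numbers are rounded to multiples of $\delta^2$.

**Lemma 12 (sketches).** *Each client's part of the sketch takes $\mathcal O(M^{d-1}\log(M/\delta))$ bits. Suppose that two instances in $\mathcal S$ have the same server data and the same sketch. Let $(w,p)$ be an $(a,0)$-certificate of the first, with $w\in D$, $\|w\|\le2K$ and $a\le1$. Then it is an $(a+C_1\sqrt M\delta,\ C_1\delta^2)$-certificate of the second, for a constant $C_1\ge1$.*

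*Proof.* In each row of cells, convexity implies that the negative cells form an interval, and so do the cells that are not positive. All cell types therefore take $\mathcal O(M^{d-1}\log M)$ bits.

In each mixed cell, choose a zero $x$ of $g_j$. Slater's condition gives $\nabla g_j(x)\ne0$. Label the cell by a sign vector $\varsigma\in\{\pm1\}^d$ with $\varsigma_l\,\partial_lg_j(x)\ge0$ for all $l$. A point $x'$ in a cell at least two steps further along the grid diagonal of direction $\varsigma$ has

$$g_j(x')\ge\langle\nabla g_j(x),x'-x\rangle>0 .$$

Each such diagonal thus contains at most two cells labeled $\varsigma$. There are at most $dM^{d-1}$ diagonals per direction, so there are $\mathcal O(M^{d-1})$ mixed cells. The coarse division also has $\mathcal O(M^{d-1})$ cells, since $d\ge2$. All transmitted values are bounded by a constant, which proves the bit count.

By Lemma 2, the first instance has $g_j(w)\le0$ for all $j$, with equality when $p_j>0$. A cell containing $w$ is therefore negative or mixed for each client constraint, and it is mixed when $p_j>0$. On a mixed cell, the two versions of $g_j$ differ by $\mathcal O(\delta^2)$ and their gradients differ by $\mathcal O(\delta)$, by Taylor's theorem.

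The second instance thus has $g_j(w)\le\mathcal O(\delta^2)$ for all $j$, and $|g_j(w)|=\mathcal O(\delta^2)$ when $p_j>0$. The two objective gradients differ by $\mathcal O(\sqrt M\delta)$ on $D$. These estimates give both certificate conditions. ∎

### C.2 The refinement protocol

Put $A=16C_1/\epsilon_1$. Suppose that $M\ge4$ and $\sqrt M\delta_1\le1/A$. Suppose also that the server knows a box $D_1\subseteq Q$, with sides at most $M\delta_1$, in which every consistent instance has an $(\epsilon_1/4,0)$-certificate of norm $\|w\|\le3K/2$.

Set $\zeta=4A\delta_1/M\le1/2$ and $\delta_{t+1}=2^tA\delta_t^2/M$. By induction,

$$\delta_t=2^{1-t}\delta_1\zeta^{2^{t-1}-1}. \tag{7}$$

Let $a_1=\epsilon_1/4$, $\eta_t=2^{-t-2}\epsilon_1$ and $a_{t+1}=a_t+C_1\sqrt M\delta_t+\eta_t$. Round $t$ has three steps.

1. The server announces $D_t$, and the clients send the sketch on $(D_t,\delta_t)$.
2. The server picks any consistent instance and an $(a_t,0)$-certificate $(w^t,p^t)$ of it with $w^t\in D_t$. It requires $\|w^1\|\le3K/2$, and $\|w^t-w^{t-1}\|\le M\delta_t/4$ for $t\ge2$.
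3. The server rounds $w^t$ to the nearest multiples of $\delta_{t+1}$. It takes $D_{t+1}$ to be the cube of side $M\delta_{t+1}$ centered there, intersected with $Q$.

We check that step 2 is always possible. By (7), every $a_t$ is at most $\epsilon_1/2+2C_1/A<\epsilon_1$. The total permitted movement is

$$\sum_{t\ge2}M\delta_t/4\le M\delta_1\zeta/4=A\delta_1^2\le1\le K/2,$$

so all the points involved lie in $\mathbb B(0,2K)\subseteq Q$.

Step 2 is possible for $t=1$ by hypothesis. Suppose it was carried out in round $t$. By Lemma 12, $(w^t,p^t)$ is an $(a_t+C_1\sqrt M\delta_t,\ C_1\delta_t^2)$-certificate of *every* instance that is still consistent. By (2) and Lemma 11, each such instance has an $(a_{t+1},0)$-certificate within distance $C_1\delta_t^2/\eta_t=M\delta_{t+1}/4$ of $w^t$. That point lies in $D_{t+1}$, so step 2 is possible in round $t+1$.

The true instance is always consistent. After $T$ rounds the server therefore holds an $(\epsilon_1,C_1\delta_T^2)$-certificate of it. By Lemma 2, this yields an $(\epsilon_1,\epsilon_2)$-optimal pair whenever $C_1\delta_T^2\le\epsilon_2$. Every message has $\mathcal O(M^{d-1}\log(M/\delta_T))$ bits.

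### C.3 Proof of the upper bound in Theorem 8

Here constants may also depend on $\epsilon_1$. Let $E=2^{T+1}-2$. We may assume $T\le\lceil\log\log(1/\epsilon_2)\rceil$, because $\epsilon_2^{-1/E}\le2$ at that value and further rounds can be left unused. Take

$$M=\big\lceil(4KA)^2(C_1/\epsilon_2)^{1/E}\big\rceil,\qquad D_1=Q,\qquad\delta_1=4K/M .$$

Then $\sqrt M\delta_1\le1/A$. By Lemma 2, each instance has a $(0,0)$-certificate at its solution $w^*$, so the hypotheses of Appendix C.2 hold.

Since $\zeta=16KA/M^2$, equation (7) gives $\delta_T\le(4KA/M)^{2^T-1}$. Hence $C_1\delta_T^2\le\epsilon_2$. It also gives $\log(M/\delta_T)=\mathcal O(2^T\log M)=\mathcal O(\log(1/\epsilon_2))$. The messages therefore have $\mathcal O(\epsilon_2^{-(d-1)/E}\log(1/\epsilon_2))$ bits. ∎

### C.4 Proof of the upper bounds in Theorem 9

Let $M=\lceil B^{1/(4d)}\rceil$, which is at least $4$ when $C$ is large. We first localize by a standard cutting-plane argument with many cuts per round, and then refine.

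**Localization.** The function $\max_j\phi_j$ is $G$-Lipschitz on $\mathbb B(0,K)$ for a constant $G$. The server knows the compact convex set

$$Y=\Big\{u\in\mathbb B(0,K):\ h(u)\le\min_{\mathbb B(0,K)}h+2GK\Big\}.$$

It contains $w^*$, and $\Phi$ varies by at most $4GK$ on it. If $Y$ is a point, localization is complete. Otherwise we measure volumes and interiors in the affine hull of $Y$. Fix $\omega\in(0,1)$ and start from $U=Y$.

In each round, the server chooses a set $N$ of $\mathcal O(M^d)$ interior points of $U$ that meets every convex subset of $U$ of volume at least $\operatorname{vol}(U)/M$. To see that $N$ exists, use John's theorem to place $U$ affinely between balls of radii $1$ and $d$. The inradius of a convex body is at least its volume divided by its surface area, so each such subset contains a ball of radius $\Omega(1/M)$. A grid of mesh $\Theta(1/M)$ therefore suffices.

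The clients report all values and gradients on $N$ to accuracy $\mathcal O(\omega)$. Queries and replies take $\mathcal O(M^d\log(2/\omega))$ bits. For each $x\in N$, the server obtains $\Phi(x)$ up to $\mathcal O(\omega)$ and a vector $\xi_x$ with

$$\Phi(u)\ge\Phi(x)+\langle\xi_x,u-x\rangle-\mathcal O(\omega),\qquad u\in Y .$$

Here $\xi_x$ is the reported gradient of a $\phi_j$ with the largest reported value, plus a subgradient of $h+\iota_Y$ at $x$. The server replaces $U$ by

$$\{u\in U:\ \langle\xi_x,u-x\rangle<0\text{ for all }x\in N\}.$$

This convex set misses $N$, so the volume falls by a factor of at least $M$.

After $\mathcal O(1+\log(1/\omega)/\log M)$ rounds, $\operatorname{vol}(U)<\omega^d\operatorname{vol}(Y)$. Some point $u\in w^*+\omega(Y-w^*)$ has then been removed by the cut at some query $x$. For this query,

$$\Phi(x)\le\Phi(u)+\mathcal O(\omega)\le\min\Phi+\mathcal O(\omega).$$

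Take $\omega$ to be a small constant times $\epsilon_1^2$. The query $\hat x$ with the least reported value then satisfies $\Phi(\hat x)\le\min\Phi+\epsilon_1/(16A)$. The procedure is deterministic, so this holds for every consistent instance.

**Refinement.** Apply Lemma 11 with $a=0$ and $\eta=\epsilon_1/4$. Every consistent instance has an $(\epsilon_1/4,0)$-certificate within $1/(4A)$ of $\hat x$. Take $\delta_1=1/(AM)$, and let $D_1$ be the cube of side $1/A$ centered at $\hat x$ rounded to multiples of $\delta_1$. The hypotheses of Appendix C.2 hold with $\zeta=4/M^2\le1/M$.

By (7), $C_1\delta_t^2\le M^{-2^t}$. We stop at the least $t\ge1$ with $M^{2^t}\ge1/\epsilon_2$, which satisfies

$$t\le\log\Big(1+\frac{\log(1/\epsilon_2)}{\log B}\Big)+\mathcal O(1).$$

In both stages, messages have $\mathcal O\big(B^{1/4}(\log B+\log(1/(\epsilon_1\epsilon_2)))\big)$ bits, which is at most $B$ when $C$ is large. Adding the $\mathcal O(1+\log(1/\epsilon_1)/\log B)$ localization rounds proves both upper bounds. ∎
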